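# The range of the PPS iteration method: universality, Jordan forms and a sharp lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PPS method of Masoudi and Salkuyeh solves a nonsingular positive semidefinite system $Au=b$ using two positive semidefinite parts of $A$ and a Hermitian positive definite shift matrix. We ask which convergent iterations arise when the parts and the shift are unrestricted. If $A$ is positive definite, every convergent splitting $A=M-N$ arises, and it does so in exactly one way with a skew-Hermitian second part. For every other nonsingular positive semidefinite $A$, some convergent splitting does not arise, even with two shifts. When the Hermitian part $H$ of $A$ is nonzero, we determine all Jordan forms of convergent complex PPS iteration matrices. The answer depends only on the order $n$, on $r=\operatorname{rank}H$ and on $\operatorname{rank}(HA^{-1}H)$. In particular, the least number of steps in which a PPS iteration can be exact for all initial guesses is $\lceil n/(2r)\rceil$. Two shifts and step-dependent splittings do not reduce this number.

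**Key words:** Linear systems, positive semidefinite matrix, splitting iteration, preconditioning, Jordan form, inner function.

## 1. Introduction

We study splitting iterations for
$$Au=b,\qquad A\in\mathbb C^{n\times n},\tag{1.1}$$
where $A$ is nonsingular and positive semidefinite (PSD). This means that $H=\frac12(A+A^*)$ is Hermitian positive semidefinite. If $H$ is Hermitian positive definite (HPD), then $A$ is called positive definite (PD).

Many methods for (1.1) alternate between two parts of $A$, following Peaceman and Rachford [15], and are analyzed with Kellogg's bound for the Cayley transform [12]. Bai, Golub and Ng introduced the Hermitian and skew-Hermitian splitting (HSS) method in [5]. The positive definite and skew-Hermitian splitting (PSS) method followed in [4], and its version with a matrix shift, called EPSS, in [13]. Bai, Golub and Li [3] characterized the unconditional convergence of preconditioned HSS for PSD matrices. Huang and Ma [10] combined a PD part with a PSD part.

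Masoudi and Salkuyeh [14] unified these schemes in the PPS method, which allows two PSD parts and any HPD shift. They proved that the spectral radius is at most one, gave conditions for it to be smaller, and suggested two different shifts as a further generalization.

These works start from the parts and the shift and deduce properties of the iteration. Benzi and Szyld [6] likewise start from an alternating iteration and study the single splitting that it induces. To see how far the theory in [14] can go, we reverse the question: given $A$, which convergent iterations are PPS iterations? We are not aware of an earlier answer for any of the methods above. Put
$$r=\operatorname{rank}H,\qquad s=\operatorname{rank}(HA^{-1}H).$$
We prove the following.

1. If $A$ is PD, every convergent splitting of $A$ is an EPSS splitting for a unique shift and skew-Hermitian part. Hence two shifts give no new convergent iteration. If the given method contracts residuals in the $H^{-1}$-norm, its shift is spectrally equivalent to $H$, and the bound of [14] is at most its contraction factor.
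2. If $Hb\ne0$, PPS preconditioners of the given $A$ produce every nonincreasing GMRES curve that terminates at step $n$, with any eigenvalues in the disc $|z-1|<1$.
3. If $A$ is not PD, an explicit family of convergent splittings lies outside the PPS class, even with two shifts.
4. Let $r\ge1$ and allow complex parts and shifts. A Jordan form with spectral radius below one occurs if and only if two conditions hold. First, no eigenvalue has more than $2r$ blocks. Second, after the $r$ largest blocks of each nonzero eigenvalue are removed, the remaining blocks of nonzero eigenvalues have total size at most $(n-s)/2$.
5. In the setting of item 4, exactness for all initial guesses takes $\lceil n/(2r)\rceil$ steps at best, against $\lceil n/r\rceil$ for stationary EPSS. Both numbers are attained for every $A$.

The shifts that we construct are dense in general. The results therefore describe the limits of the method and are not proposed as fast solvers.

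Our tools are classical. Section 3 uses the Stein equation and the eigenvector test for controllability [11]. Section 4 uses ideas from the bounded real lemma and the lossless embedding of networks [2], together with unitary realizations of inner functions [9].

We write $\operatorname{Re}X=\frac12(X+X^*)$, and $\preceq$ for the semidefinite order. The symbols $\operatorname{null}(X)$, $\rho(X)$ and $\|X\|$ denote the null space, spectral radius and Euclidean norm. We fix a factorization $H=hh^*$ with $h\in\mathbb C^{n\times r}$ and put $\Phi=h^*A^{-1}h$, so that $\operatorname{rank}\Phi=s\le r$.

Section 2 recalls the method. Section 3 proves items 1–3, Section 4 proves item 4, and Section 5 proves item 5. Examples are given in Section 6 and conclusions in Section 7.

## 2. The PPS method

Let $A=P_1+P_2$ with $P_1,P_2$ PSD, and let $\Sigma_1,\Sigma_2$ be HPD. The two-shift iteration is
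$$\begin{cases}(\Sigma_1+P_1)u^{k+\frac12}=(\Sigma_1-P_2)u^k+b,\\(\Sigma_2+P_2)u^{k+1}=(\Sigma_2-P_1)u^{k+\frac12}+b.\end{cases}\tag{2.1}$$
Eliminating the half-step gives $Mu^{k+1}=Nu^k+b$, where $A=M-N$ and
$$M=(\Sigma_1+P_1)(\Sigma_1+\Sigma_2)^{-1}(\Sigma_2+P_2),\qquad N=(\Sigma_2-P_1)(\Sigma_1+\Sigma_2)^{-1}(\Sigma_1-P_2).\tag{2.2}$$
The PPS method is the case $\Sigma_1=\Sigma_2=\Sigma$, for which $M$ equals
$$M_{\rm PPS}=\tfrac12(\Sigma+P_1)\Sigma^{-1}(\Sigma+P_2).$$

For any splitting $A=M-N$ with $M$ nonsingular, put
$$\Gamma=M^{-1}N,\qquad \hat\Gamma=NM^{-1}.$$
These similar matrices propagate the error and the residual, respectively. The splitting is *convergent* if $\rho(\Gamma)<1$. It is a *PPS splitting* if $M=M_{\rm PPS}$ for some $\Sigma,P_1,P_2$, and an *EPSS splitting* if $P_2$ can be taken skew-Hermitian.

Let $f(P)=\|(I-P)(I+P)^{-1}\|$ and $\tilde P_i=\Sigma^{-1/2}P_i\Sigma^{-1/2}$. By [14, Section 3], every PPS splitting satisfies
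$$\rho(\Gamma)\le f(\tilde P_1)f(\tilde P_2)\le1.\tag{2.3}$$
Here $f(\tilde P_i)<1$ if $P_i$ is PD, and $f(\tilde P_i)=1$ if $P_i$ is skew-Hermitian.

**Lemma 2.1.** Let $\Sigma$ be HPD and $i\in\{1,2\}$. The null spaces of $\Sigma-P_i$ and $\Sigma-P_i^*$ meet $\operatorname{null}(H)$ only in $0$. In particular, they have dimension at most $r$.

*Proof.* A nonzero vector $x$ in either space satisfies $0<x^*\Sigma x=x^*(\operatorname{Re}P_i)x\le x^*Hx$. ∎

## 3. Convergent splittings as PPS splittings

We first describe the convergent EPSS splittings.

**Theorem 3.1.** Let $A$ be nonsingular and PSD, and let $A=M-N$ be convergent. It is an EPSS splitting if and only if no eigenvector of $\hat\Gamma^*$ lies in $\operatorname{null}(H)$. In that case $\Sigma$ and the skew-Hermitian matrix $P_2$ are unique. They are the Hermitian and skew-Hermitian parts of $U^{-1}$, where
$$U=\sum_{k\ge0}\Gamma^kM^{-1}(M^*-N)M^{-*}(\Gamma^*)^k.\tag{3.1}$$
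Moreover,
$$X:=\sum_{k\ge0}\hat\Gamma^kH(\hat\Gamma^*)^k=\tfrac14(\Sigma+P_1)\Sigma^{-1}(\Sigma+P_1)^*.\tag{3.2}$$

*Proof.* Pairs consisting of an HPD matrix $\Sigma$ and a skew-Hermitian matrix $P_2$ correspond bijectively to PD matrices $U=(\Sigma+P_2)^{-1}$, because $\operatorname{Re}U=U\Sigma U^*$. For such a pair, $P_1=A-P_2$ is PSD and $\Sigma+P_1=U^{-*}+A$.

Multiply the equation $M=M_{\rm PPS}$ on the right by $2U\Sigma U^*=U+U^*$. It becomes $M(U+U^*)=I+AU^*$, that is,
$$U+\Gamma U^*=M^{-1}.\tag{3.3}$$
We must therefore count the PD solutions of (3.3).

If $U+\Gamma U^*=0$, then $U=\Gamma U\Gamma^*$, and so $U=0$ because $\rho(\Gamma)<1$. Hence the real-linear equation (3.3) has exactly one solution. Substituting $U^*=M^{-*}-U\Gamma^*$ into (3.3) gives
$$U-\Gamma U\Gamma^*=M^{-1}(M^*-N)M^{-*},$$
so this solution is (3.1).

Since $\operatorname{Re}(M^*-N)=H$ and $M\Gamma M^{-1}=\hat\Gamma$, we have $M(\operatorname{Re}U)M^*=X$. The null space of $X$ is the largest $\hat\Gamma^*$-invariant subspace of $\operatorname{null}(H)$. Thus $U$ is PD exactly under the stated condition. Finally, $X=(MU)\Sigma(MU)^*$ and $2MU=(\Sigma+P_1)\Sigma^{-1}$, which gives (3.2). ∎

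**Corollary 3.1.** If $A$ is PD, the map $(\Sigma,P_2)\mapsto M_{\rm PPS}$ is a bijection from the pairs with $\Sigma$ HPD and $P_2$ skew-Hermitian onto the convergent splittings of $A$. Real splittings of a real matrix correspond to real pairs.

*Proof.* Every such pair gives a convergent splitting by (2.3). Since $\operatorname{null}(H)=\{0\}$, Theorem 3.1 gives the inverse map. Formula (3.1) is real for real data. ∎

For a PD system, every convergent Gauss–Seidel, SOR or linear multigrid iteration is therefore an EPSS iteration. The same is true of every convergent iteration (2.1). The next theorem shows that this representation preserves contraction estimates.

**Theorem 3.2.** Let $A$ be PD, and let $A=M-N$ satisfy $q:=\|H^{-1/2}\hat\Gamma H^{1/2}\|<1$. Then its EPSS representation satisfies
$$f(\tilde P_1)f(\tilde P_2)\le q,\qquad \frac{1-q}{1+q}H\preceq\Sigma\preceq\frac{1+q}{1-q}H.$$

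*Proof.* The series in (3.2) gives $X\preceq H/(1-q^2)$, that is, $X-H\preceq q^2X$. Since $\operatorname{Re}P_1=H$, (3.2) also gives
$$X-H=\tfrac14(\Sigma-P_1)\Sigma^{-1}(\Sigma-P_1)^*.$$
Hence $(I-\tilde P_1)(I-\tilde P_1)^*\preceq q^2(I+\tilde P_1)(I+\tilde P_1)^*$, which means $f(\tilde P_1)\le q$. Also $f(\tilde P_2)=1$.

For $x\ne0$, put $v=(I+\tilde P_1)x$ and $w=(I-\tilde P_1)x$. Then $\|w\|\le q\|v\|$, and
$$\frac{x^*\Sigma^{-1/2}H\Sigma^{-1/2}x}{x^*x}=\frac{\|v\|^2-\|w\|^2}{\|v+w\|^2}\in\Big[\frac{1-q}{1+q},\frac{1+q}{1-q}\Big].\qquad∎$$

When $A$ is HPD, $q$ is the usual energy-norm contraction factor. The constants are attained by $P_2=0$ and $\Sigma=\frac{1\pm q}{1\mp q}A$. The theorem also supports the advice in [14, Section 4] to choose the shift close to a multiple of $H$. For EPSS, a small $q$ is impossible unless $\Sigma$ is close to $H$.

We turn to preconditioning. Greenbaum, Pták and Strakoš [8] proved the following. Given $\eta_0\ge\dots\ge\eta_{n-1}>0$ and $n$ nonzero numbers, there are a matrix with these eigenvalues and an initial residual for which the GMRES residual norms are $\eta_0,\dots,\eta_{n-1}$. We obtain the same freedom with $A$ and $b$ fixed.

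**Corollary 3.2.** Let $A$ be nonsingular and PSD, and let $Hb\ne0$. Let $\|b\|=\eta_0\ge\dots\ge\eta_{n-1}>0$, and let $\mu_1,\dots,\mu_n$ satisfy $|1-\mu_j|<1$. There is a convergent EPSS splitting such that $AM^{-1}$ has the eigenvalues $\mu_j$ and right-preconditioned GMRES, started at zero, has the residual norms $\eta_0,\dots,\eta_{n-1}$.

*Proof.* By [8] and a unitary similarity, there is a matrix $T$ with these eigenvalues and residual norms for the right-hand side $b$. Since $\eta_{n-1}>0$, the vector $b$ is cyclic for $T$. Every eigenvector $z$ of $T^*$ therefore has $z^*b\ne0$, and there are finitely many such $z$ up to scaling.

Write $Hb=cb+g$ with $g\perp b$, so that $c>0$. Let $Q$ be the unitary matrix that fixes $b$ and multiplies $b^\perp$ by $e^{i\varphi}$. Choose $\varphi$ so that
$$z^*QHb=c\,z^*b+e^{i\varphi}z^*g\ne0$$
for all these $z$.

The matrix $T'=Q^*TQ$ gives the same residual norms, and no eigenvector $Q^*z$ of $T'^*$ lies in $\operatorname{null}(H)$. Apply Theorem 3.1 to $M=T'^{-1}A$, for which $\hat\Gamma=I-T'$. ∎

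The hypothesis that $A$ is PD cannot be weakened in Corollary 3.1, even if the whole PPS class is allowed.

**Theorem 3.3.** Let $A$ be nonsingular and PSD, but not PD. For every $\tau>0$, the splitting $M=A+\tau H$, $N=\tau H$ has $\rho(\Gamma)\le\tau/(1+\tau)$ and is not of the form (2.2). Consequently, for nonsingular PSD $A$, all convergent splittings are PPS splittings if and only if $A$ is PD.

*Proof.* If $Mx=0$, taking the real part of $x^*Mx$ gives $Hx=0$, hence $Ax=0$ and $x=0$. So $M$ is nonsingular.

Let $\tau Hx=\lambda Mx$ with $\lambda\ne0$ and $x\neq0$. Then $Hx\ne0$, and
$$|\lambda|=\frac{\tau\,x^*Hx}{|x^*Mx|}\le\frac{\tau}{1+\tau}.$$

Suppose that (2.2) holds. Since $N$ is singular, so is $\Sigma_1-P_2$ or $\Sigma_2-P_1$. A null vector of $\Sigma_1-P_2$ lies in $\operatorname{null}(N)$, and a null vector of $\Sigma_2-P_1^*$ lies in $\operatorname{null}(N^*)$. Both spaces equal $\operatorname{null}(H)$, contrary to Lemma 2.1. The last assertion now follows from Corollary 3.1. ∎

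## 4. Jordan forms of the iteration matrix

For a square matrix and a number $\lambda$, let $k_1(\lambda)\ge k_2(\lambda)\ge\cdots$ be the sizes of its Jordan blocks at $\lambda$, continued by zeros. In this section the parts and the shift may be complex.

**Theorem 4.1.** Let $A$ be nonsingular and PSD with $r\ge1$, and let $J\in\mathbb C^{n\times n}$ have $\rho(J)<1$. Then $J$ is similar to the iteration matrix of a PPS splitting of $A$ if and only if its block sizes satisfy

- **(a)** $k_{2r+1}(\lambda)=0$ for every $\lambda$, and
- **(b)** $\displaystyle e:=\sum_{\lambda\ne0}\sum_{j>r}k_j(\lambda)\le\frac{n-s}{2}$.

It is similar to the iteration matrix of an EPSS splitting of $A$ if and only if $k_{r+1}(\lambda)=0$ for every $\lambda$.

We need three lemmas. The first recognizes a PPS splitting from an energy balance.

Let $H=H_1+H_2$, where $H_i=h_ih_i^*$ and $h_i\in\mathbb C^{n\times r_i}$. Given a splitting $A=M-N$ and an HPD matrix $K$, define a Hermitian form on $\mathbb C^n\times\mathbb C^{r_1}$ by
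$$\mathcal Q(x,w)=x^*Kx+\|w\|^2-x_+^*Kx_+-\|2h_2^*x\|^2,\qquad x_+=\Gamma x+M^{-1}h_1w.$$

**Lemma 4.1.**

1. Suppose that $M=M_{\rm PPS}$ with $\operatorname{Re}P_i=H_i$, and take $K=(\Sigma+P_2)^*\Sigma^{-1}(\Sigma+P_2)$. Then $\mathcal Q=\|w-2h_1^*y\|^2$, where $y$ is a linear function of $(x,w)$.
2. Suppose that $A-2H_2$ is nonsingular and that $\mathcal Q$ has rank at most $r_1$ for some HPD matrix $K$. Then $A=M-N$ is a PPS splitting.

*Proof.* Put $A_0=A-2H_2$, and suppose that a matrix $Z$ satisfies
$$2M=K+A_0Z.\tag{4.1}$$
Let $d=x_+-x$ and $y=x+\frac12Zd$. Then
$$h_1w=Md+Ax=\tfrac12Kd+A_0y+2H_2x.$$
Since $\operatorname{Re}A_0=H_1-H_2$, it follows that
$$\|w\|^2-\|w-2h_1^*y\|^2=2\operatorname{Re}(y^*Kd)-4y^*H_2y+8\operatorname{Re}(y^*H_2x).$$
Add $x^*Kx-x_+^*Kx_+=-2\operatorname{Re}(x^*Kd)-d^*Kd$ and subtract $4x^*H_2x$. This gives
$$\mathcal Q=\|w-2h_1^*y\|^2+d^*Ed,\qquad E=\operatorname{Re}(KZ)-K-Z^*H_2Z.\tag{4.2}$$

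(1) Take $Z=\Sigma^{-1}(\Sigma+P_2)$, so that $K=Z^*\Sigma Z$. Since $A_0=P_1-P_2^*$, we have $\Sigma+P_1=Z^*\Sigma+A_0$, and (4.1) follows. Moreover,
$$\operatorname{Re}(KZ)=Z^*\operatorname{Re}(\Sigma Z)Z=Z^*(\Sigma+H_2)Z,$$
so $E=0$.

(2) Define $Z$ by (4.1). We claim that the map $(x,w)\mapsto(d,\,w-2h_1^*y)$ is invertible. If its value is zero, then $y=x$ and $Ax=h_1w=2H_1x$. But $A-2H_1=-A_0^*$ is nonsingular, so $x=0$ and $w=0$.

By (4.2), the rank of $\mathcal Q$ is therefore $r_1+\operatorname{rank}E$. Hence $E=0$. In particular, $\operatorname{Re}(KZ)$ is HPD and $Z$ is nonsingular. Put
$$\Sigma=Z^{-*}KZ^{-1},\qquad P_2=\Sigma Z-\Sigma,\qquad P_1=A-P_2.$$
The equation $E=0$ says that $\operatorname{Re}P_2=H_2$, and so $\operatorname{Re}P_1=H_1$. As in (1), $2M_{\rm PPS}=K+A_0Z=2M$. ∎

We recall some facts on rational matrix functions [11, Section 6.5]. Let $\theta$ be $p\times p$ with $\det\theta\not\equiv0$. Near a point $z_0$ it has the local Smith–McMillan form
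$$\theta(z)=E_1(z)\operatorname{diag}\big((z-z_0)^{\kappa_j}\big)E_2(z),$$
where $E_1,E_2$ are analytic and invertible at $z_0$. The integers $\kappa_j$ are the *exponents* of $\theta$ at $z_0$.

The McMillan degree $\deg\theta$ is the sum of the moduli of the negative exponents over the extended plane. If $\theta$ is finite at $0$ and $1$, then $\theta(z)=\theta(0)+zC(I-zG)^{-1}B$, where $G$ has order $\deg\theta$ and $I-G$ is nonsingular. Hence
$$\operatorname{rank}\big(\theta(1)-\theta(0)\big)\le\deg\theta.\tag{4.3}$$

A rational function $\theta$ is *inner* if it has no poles in $|z|\le1$ and is unitary on $|z|=1$. By [9, Proposition 3.2], with $z$ replaced by $1/z$, the inner functions are exactly those with a *unitary realization*
$$\theta(z)=D+zC(I-zG)^{-1}B,\qquad \mathcal U=\begin{bmatrix}G&B\\C&D\end{bmatrix}\text{ unitary},\qquad\rho(G)<1.\tag{4.4}$$
The next lemma collects standard consequences, with proofs for completeness.

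**Lemma 4.2.** Let $\theta$ be a $p\times p$ inner function with realization (4.4).

1. For $|\lambda|<1$, the exponents of $\theta$ at $\bar\lambda$ are the block sizes $k_1(\lambda),\dots,k_p(\lambda)$ of $G$, and $k_{p+1}(\lambda)=0$.
2. If $\theta(1)=I$, then $\theta=\theta'\oplus I$ after a constant unitary similarity, where $\|\theta'(0)\|<1$. The order of $\theta'$ is $\operatorname{rank}(I-D)=\operatorname{rank}C$.
3. Conversely, let $J_0$ have order $\delta$, spectral radius below one, and at most $p$ blocks for each eigenvalue. Then there is a $p\times p$ inner function with $G$ similar to $J_0$, $\theta(1)=I$ and $\operatorname{rank}(I-\theta(0))=\min(p,\delta)$.

*Proof.* (1) We have
$$\mathcal U^*\begin{bmatrix}zG-I&B\\zC&D\end{bmatrix}=\begin{bmatrix}zI-G^*&0\\-B^*&I\end{bmatrix}.$$
The Schur complement of $zG-I$ in the block matrix on the left is $\theta(z)$. So $I\oplus\theta(z)$ and $(zI-G^*)\oplus I$ have the same exponents in the disc.

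(2) If $Dv=v$, unitarity gives $Bv=0$. If $Bv=0$, then $\theta(z)v$ is constant and equals $\theta(1)v=v$. Thus $\operatorname{null}(B)=\operatorname{null}(I-D)$, and $\theta$ is the identity on this space. Similarly, $\theta^*$ is the identity on $\operatorname{null}(C^*)=\operatorname{null}(I-D^*)$. The two spaces coincide because $D$ is a contraction. On their orthogonal complement $B$ is injective, so $D$ is a strict contraction there.

(3) A generic $C_0\in\mathbb C^{p\times\delta}$ has rank $\min(p,\delta)$ and annihilates no eigenvector of $J_0$. Then $Y=\sum_k(J_0^*)^kC_0^*C_0J_0^k$ is HPD. The matrices $G=Y^{1/2}J_0Y^{-1/2}$ and $C=C_0Y^{-1/2}$ satisfy $G^*G+C^*C=I$. Complete them to a unitary matrix $\mathcal U$, multiply $B$ and $D$ on the right by $\theta(1)^*$, and use (2). For $\delta=0$, take $\theta=I$. ∎

**Lemma 4.3.** Let $B,B'\in\mathbb C^{n\times r}$ have full column rank, and let $C,C'\in\mathbb C^{t\times n}$ have full row rank. If $CB=C'B'$, there is a nonsingular $T$ with $TB=B'$ and $C'T=C$.

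*Proof.* Extend a basis $\{v_i\}$ of $\operatorname{null}(CB)$ by vectors $\{v_i'\}$ to a basis of $\mathbb C^r$. Extend $\{CBv_i'\}$ by vectors $\{g_i\}$ to a basis of $\mathbb C^t$. The following four groups then form a basis of $\mathbb C^n$:

- the vectors $Bv_i$;
- a completion of these to a basis of $\operatorname{null}(C)$;
- the vectors $Bv_i'$;
- preimages of the $g_i$ under $C$.

Form the corresponding basis for $(B',C')$ with the same $v_i,v_i',g_i$, and let $T$ map the first basis to the second. ∎

### Proof of Theorem 4.1

**The EPSS statement.** An eigenspace of $\hat\Gamma^*$ of dimension greater than $r$ meets $\operatorname{null}(H)$ nontrivially. So the condition is necessary by Theorem 3.1.

Conversely, if it holds, there is a matrix $B\in\mathbb C^{n\times r}$ of rank $r$ such that $B^*$ annihilates no eigenvector of $J^*$. Choose a nonsingular $T$ with $Th=B$, and put $\hat\Gamma=T^{-1}JT$ and $M=(I-\hat\Gamma)^{-1}A$. Then $h^*$ annihilates no eigenvector of $\hat\Gamma^*$, and Theorem 3.1 applies.

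**Necessity of (a) and (b).** Suppose that $J$ is similar to a PPS iteration matrix $\Gamma$. Write $\operatorname{Re}P_i=h_ih_i^*$, where $h_i$ has full column rank $r_i$. Since $\operatorname{Re}P_i\preceq H$, we have $h_i=h\omega_i$, where $\omega_i\in\mathbb C^{r\times r_i}$ has full column rank. Put $p=r_1+r_2\le2r$.

By Lemma 4.1(1), the map
$$(K^{1/2}x,\;w)\longmapsto(K^{1/2}x_+,\;w-2h_1^*y,\;2h_2^*x)$$
is an isometry from $\mathbb C^{n+r_1}$ into $\mathbb C^{n+p}$. Appending $r_2$ columns gives a unitary realization of a $p\times p$ inner function $\theta$, with $G=K^{1/2}\Gamma K^{-1/2}$. Lemma 4.2(1) yields $k_{p+1}(\lambda)=0$, which proves (a).

The last $r_2$ rows and first $r_1$ columns of $\theta$ form the block
$$\phi(z)=2z\,h_2^*(I-z\Gamma)^{-1}M^{-1}h_1.$$
Here $\phi(0)=0$ and $\phi(1)=2h_2^*A^{-1}h_1=2\omega_2^*\Phi\omega_1$. By Sylvester's rank inequality,
$$\operatorname{rank}\phi(1)\ge s-(2r-p).\tag{4.5}$$

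Condition (b) is trivial if $e=0$, so assume $e>0$. Put $m_\lambda=k_{r+1}(\lambda)$ for $\lambda\ne0$ and $m_0=0$. Then $m=\sum_\lambda m_\lambda\ge1$. Let $\beta$ be the finite Blaschke product with a zero of order $m_\lambda$ at each $\bar\lambda$ and with $\beta(1)=1$.

The function $\psi=\theta/\beta$ has exponents $k_j(\lambda)-m_\lambda$, $1\le j\le p$, at $\bar\lambda$. It is unitary on the circle, so $\psi(z)^{-1}=\psi(1/\bar z)^*$. Its exponents at $1/\lambda$ are therefore the negatives of those at $\bar\lambda$. Since
$$\sum_\lambda\sum_{j=1}^{2r}|k_j(\lambda)-m_\lambda|=\sum_jk_j(0)+\sum_{\lambda\ne0}\Big(\sum_{j\le r}k_j(\lambda)-\sum_{j>r}k_j(\lambda)\Big)=n-2e,\tag{4.6}$$
and the terms with $j>p$ contribute $(2r-p)m$, we obtain
$$\deg\psi=n-2e-(2r-p)m.$$

As $\beta(0)\ne0$, the matrix $\phi(1)$ is a block of $\psi(1)-\psi(0)$. Now (4.3) and (4.5) give
$$s-(2r-p)\le n-2e-(2r-p)m.$$
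Since $m\ge1$, this proves (b).

**Sufficiency of (a) and (b).** By the EPSS statement, we may assume that $k_{r+1}(\lambda)>0$ for some $\lambda$. This time put $m_\lambda=k_{r+1}(\lambda)$ for all $\lambda$, including $0$, and define $\beta$ as before. Then $|\beta(0)|<1$.

*Step 1: an inner function with the required Jordan form.* By Lemma 4.2(3), there are $r\times r$ inner functions $\theta_+$ and $\theta_-$ whose exponents at $\bar\lambda$ are, respectively,
$$k_j(\lambda)-m_\lambda\qquad\text{and}\qquad m_\lambda-k_{r+j}(\lambda),\qquad1\le j\le r.$$
They satisfy $\theta_\pm(1)=I$ and $\operatorname{rank}(I-\theta_\pm(0))=\min(r,\delta_\pm)$, where $\delta_\pm$ is the sum of the exponents of $\theta_\pm$ in the disc.

The function $\theta_1=\beta\theta_+$ is inner, has exponents $k_1(\lambda),\dots,k_r(\lambda)$, and satisfies $\|\theta_1(0)\|<1$. The function $\beta\theta_-^{-1}$ has the nonnegative exponents $k_{r+1}(\lambda),\dots,k_{2r}(\lambda)$, so it is inner too. By Lemma 4.2(2), we may assume that
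$$\beta\theta_-^{-1}=\theta_2\oplus I_{r-t},\qquad \|\theta_2(0)\|<1,\qquad1\le t\le r.$$
Then $\theta_-=\beta\theta_2^{-1}\oplus\beta I_{r-t}$.

Let $F_2$ be the value at $0$ of the inner function $\beta\theta_2^{-1}$. Let $F_1=\theta_+(0)$ if $\beta(0)\ne0$, and let $F_1=0$ otherwise. In both cases,
$$\theta_1(0)=\beta(0)F_1,\qquad\theta_2(0)F_2=\beta(0)I_t.\tag{4.7}$$
By Lemma 4.2(2), after constant unitary similarities of $\theta_1$ and $\theta_2$, we have $F_i=F_i'\oplus I$ with $\|F_i'\|<1$. Let $a_i$ be the order of $F_i'$.

If $\beta(0)=0$, then $a_1=r$. Otherwise $m_0=0$, so (4.6) and (b) give $\delta_++\delta_-=n-2e\ge s$, and
$$a_1=\min(r,\delta_+),\qquad a_2=\min(r,\delta_-)-(r-t).$$
Since $s\le r$, both cases give
$$a_1+a_2\ge\max\{0,\;s-r+t\}.\tag{4.8}$$

Take a unitary realization $(G,B,C,D)$ of $\theta_1\oplus\theta_2$. By (a) and Lemma 4.2(1), $G$ is similar to $J$. Since $\|D\|<1$, the matrix $B$ has full column rank and $C$ has full row rank. The value of $\theta_1\oplus\theta_2$ at $1$ is $I$, so
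$$C(I-G)^{-1}B=I-D.\tag{4.9}$$

*Step 2: choosing inputs and outputs.* Let $\mathcal L$ be the space of $t\times r$ matrices $\Xi$ with $\Xi_{ij}=0$ whenever $i>a_2$ and $j>a_1$. For $\Xi\in\mathcal L$, put
$$V=\begin{bmatrix}I_r\\F_2\Xi F_1\end{bmatrix}L,\qquad W=R\begin{bmatrix}-\Xi&I_t\end{bmatrix}.$$
Here $L$ is lower triangular, $R$ is upper triangular, and both have positive diagonals. They are determined by Cholesky factorization from the conditions $V^*V=I_r$ and $WW^*=I_t$. They depend smoothly on the real and imaginary parts of $\Xi$ and equal $I$ at $\Xi=0$.

By (4.7),
$$WDV=0,\qquad WV=R\,(F_2\Xi F_1-\Xi)\,L.$$
The triangular factors preserve $\mathcal L$, so $\Xi\mapsto WV$ maps $\mathcal L$ into itself. Its derivative at $0$ acts on the three free blocks of $\Xi$ by
$$\Xi_{11}\mapsto F_2'\Xi_{11}F_1'-\Xi_{11},\qquad\Xi_{12}\mapsto(F_2'-I)\Xi_{12},\qquad\Xi_{21}\mapsto\Xi_{21}(F_1'-I).$$
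These maps are invertible because $\|F_i'\|<1$. By the inverse function theorem, every sufficiently small matrix in $\mathcal L$ equals $WV$ for some $\Xi\in\mathcal L$.

*Step 3: dividing the Hermitian part.* Choose $\omega\in\mathbb C^{r\times t}$ with orthonormal columns, $\min(t,r-s)$ of which lie in $\operatorname{null}(\Phi^*)$. By (4.8), $\operatorname{rank}(\omega^*\Phi)\le a_1+a_2$. For small $\varepsilon>0$, put
$$h_1=h(I-\varepsilon^2\omega\omega^*)^{1/2},\qquad h_2=\varepsilon h\omega.$$
These matrices have full column rank, $h_1h_1^*+h_2h_2^*=H$, and $A-2h_2h_2^*$ is nonsingular. The matrix $2h_2^*A^{-1}h_1$ has norm $O(\varepsilon)$ and rank $\ell\le a_1+a_2$.

Multiply $h_1$ and $h_2$ on the right by unitary matrices. By the singular value decomposition, we can arrange that the only nonzero entries of $2h_2^*A^{-1}h_1$ are in the positions $(i,\ell+1-i)$, $1\le i\le\ell$. This matrix then lies in $\mathcal L$, since the excluded positions have $i+j\ge a_1+a_2+2$. By Step 2 and (4.9), there are $V$ and $W$ with $WDV=0$ and
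$$2h_2^*A^{-1}h_1=WV=(WC)\big((I-G)^{-1}BV\big).$$

*Step 4: recovering the splitting.* Lemma 4.3 gives a nonsingular $T$ with
$$TA^{-1}h_1=(I-G)^{-1}BV,\qquad WCT=2h_2^*.$$
Put $\Gamma=T^{-1}GT$, $M=A(I-\Gamma)^{-1}$ and $K=T^*T$. Then $\Gamma$ is the iteration matrix of $A=M-N$, and
$$Tx_+=GTx+BVw.$$
Let $v=CTx+DVw$. Since $WDV=0$, we have $Wv=2h_2^*x$. Unitarity of the realization gives
$$\|Tx\|^2+\|w\|^2=\|Tx_+\|^2+\|v\|^2.$$
Therefore $\mathcal Q=v^*(I_{r+t}-W^*W)v$, which has rank at most $r$. By Lemma 4.1(2), $A=M-N$ is a PPS splitting. Its iteration matrix is similar to $J$. ∎

## 5. The least number of steps

**Theorem 5.1.** Let $A$ be nonsingular and PSD with $r\ge1$.

1. Suppose that $k$ steps of (2.1) give the exact solution for every initial guess. The parts and the two shifts may change from step to step, independently of the initial guess. Then $k\ge\lceil n/(2r)\rceil$.
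2. There is a stationary PPS iteration, with complex parts and one complex shift, that is exact after $\lceil n/(2r)\rceil$ steps.
3. The least number of steps for a stationary complex EPSS iteration is $\lceil n/r\rceil$.

*Proof.* By (2.2) and Lemma 2.1, the iteration matrix of each step has nullity at most $2r$. A product of $k$ such matrices has nullity at most $2rk$, which proves (1).

For (2), take a nilpotent matrix $J$ with at most $2r$ blocks, each of size at most $\lceil n/(2r)\rceil$. It has $e=0$, so Theorem 4.1 applies. Part (3) follows in the same way from the EPSS statement of that theorem. ∎

In particular, $M_{\rm PPS}=A$ is possible if and only if $2r\ge n$. With a skew-Hermitian $P_2$, it is possible only for $r=n$.

**Remark 5.1.** The same number bounds an initial period without contraction. For a stationary PPS iteration, Lemma 4.1(1) with $w=0$ shows that $K-\Gamma^*K\Gamma$ has rank at most $2r$. By telescoping, $K-(\Gamma^*)^kK\Gamma^k$ has rank at most $2rk$. If $2rk<n$, some nonzero initial error therefore keeps its $K$-norm after $k$ steps. This is the usual rank argument for the hypocontractivity index [1].

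## 6. Examples

All the identities below are exact and can be checked by multiplication.

**Example 6.1.** The Gauss–Seidel splitting
$$A=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad M=\begin{bmatrix}2&0\\-1&2\end{bmatrix}$$
is the EPSS splitting with
$$\Sigma=\frac16\begin{bmatrix}8&-1\\-1&12\end{bmatrix},\qquad P_2=\frac56\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad P_1=A-P_2.$$
By Corollary 3.1, it has no other EPSS representation.

**Example 6.2.** Let $A=\operatorname{diag}(1,i)$, so that $n=2$ and $r=s=1$. Put
$$\Sigma=\frac1{10}\begin{bmatrix}5&4-i\\4+i&5\end{bmatrix},\qquad P_2=\frac1{10}\begin{bmatrix}2+3i&-1+4i\\1+4i&5i\end{bmatrix},\qquad P_1=A-P_2.$$
Then $\operatorname{Re}P_1=\frac45H$, $\operatorname{Re}P_2=\frac15H$ and $\Gamma=0$. On the other hand, no PPS splitting of this matrix has $\Gamma=\lambda I$ with $0<|\lambda|<1$, because $e=1>(n-s)/2$.

**Example 6.3.** Let
$$A=\begin{bmatrix}1&1\\-1&0\end{bmatrix},\qquad P_1=\frac34A,\qquad P_2=\frac14A,\qquad\Sigma=\frac14\begin{bmatrix}1&-3\\-3&12\end{bmatrix}.$$
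Then $M_{\rm PPS}=2A$ and $\Gamma=\frac12I$. This matrix $A$ has the same Hermitian part as the one in Example 6.2, but $s=0$. Thus $H$ alone does not determine the possible Jordan forms.

## 7. Conclusion

For a PD matrix, the PPS method already contains every convergent splitting, and so does its EPSS subclass. No additional restriction on convergent iteration matrices, and no GMRES bound beyond monotonicity, can be derived from the PPS form alone. Sharper results must use further information about the parts or the shift, such as sparsity.

For a nonsingular PSD matrix with $0<r<n$, the second semidefinite part enlarges the class. Over the complex numbers, Theorem 4.1 describes the enlargement exactly up to similarity, and Theorem 5.1 shows that it halves the least number of steps, up to rounding. A second shift cannot lower that number further. We have not classified the Jordan forms with eigenvalues on the unit circle, or those obtainable with real parts and shifts.
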